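# EXACT RECOVERY AND WORST-CASE CONVERGENCE OF THE NONLINEAR SUCCESSIVE OVER-RELAXATION ALGORITHM FOR MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

**Abstract.** LMaFit is the nonlinear successive over-relaxation (SOR) algorithm of Wen, Yin and Zhang for matrix completion. Its convergence theorem asserts that bounded iterates have an asymptotically stationary subsequence. We prove an exact recovery theorem for it. Let an $n\times n$, $\mu$-incoherent matrix of rank $r$ and condition number $\kappa$ be sampled at random with probability $p\ge C\kappa^4\mu^2r^2\log n/n$. With high probability, LMaFit with its default parameters, the exact rank and a spectral start converges linearly to that matrix. Its weight tunes itself to order $1/p$, and accuracy $\epsilon$ takes $O(\log(1/p)+\log(1/\epsilon))$ iterations. For $p\le1/2$ the Gauss–Seidel scheme needs order $p^{-1}\log(1/\epsilon)$. For arbitrary data, we show that the original theorem is false for a dense set of finite caps above 2 on the weight. Without a cap, we prove an unconditional $O(1/N)$ bound on the best squared projected residual and relax boundedness to growth $O(\sqrt k)$. For bounded iterates whose rank does not degenerate, we obtain stationarity along the whole sequence.

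**Key words.** matrix completion, nonlinear SOR method, exact recovery, adaptive weights, leave-one-out analysis

**AMS subject classifications.** 65K05, 90C26, 15A83

## 1. Introduction

In matrix completion, the entries of a low-rank matrix $M\in\mathbb R^{m\times n}$ are known on an index set $\Omega$ and the others are sought. Nuclear-norm minimization recovers incoherent matrices from few random entries [4], but its solvers spend most of their time on singular value decompositions. To avoid these, Wen, Yin and Zhang [17] proposed the model

$$\min_{X,Y,Z}\ \tfrac12\|XY-Z\|_F^2\quad\text{s.t.}\quad \mathcal P_\Omega(Z)=\mathcal P_\Omega(M), \tag{1.1}$$

where $X\in\mathbb R^{m\times K}$, $Y\in\mathbb R^{K\times n}$, and $\mathcal P_\Omega$ zeroes the entries outside $\Omega$. Their algorithm, LMaFit, over-relaxes the Gauss–Seidel (GS) iteration for (1.1). Its weight $\omega$ is raised when progress is slow, up to a cap $\tilde\omega$ whose default is $\infty$, and any step that lowers the residual is accepted.

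Theorem 3.5 of [17] states that if $\{\mathcal P_{\Omega^c}(X^kY^k)\}$ is bounded, then a subsequence of the iterates satisfies the first-order conditions in the limit. It gives no rate, does not identify the limit, and does not explain the observed advantage of SOR over GS. The introduction of [17] leaves open whether LMaFit, given a spectral start, has a recovery guarantee like that of [9].

Later convergence theory does not cover this weight rule. The results of [1, 12, 14] rest on a sufficient decrease at each step, which LMaFit does not enforce once $\omega\ge2$. The analysis of over-relaxed alternating minimization in [13] is local and uses a fixed weight. Gillis, Porcelli and Seraghiti [7] adapt LMaFit to a ReLU model and prove subsequence convergence.

Recovery guarantees are known for other nonconvex methods, including regularized factorization [15], gradient descent [5, 11] and singular value projection [6]. The best sample sizes are recent. Cai, Lu and You [3] need $O(\mu nr\log n\log(n\kappa))$ entries for Riemannian gradient descent after a multiscale initialization on split samples. Hariri [8] attains the optimal $O(\mu nr\log n)$ by smooth spectral thresholding. We know of no recovery guarantee for LMaFit.

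Our main contribution is such a guarantee (Theorem 4.5). It assumes $K=r$, a spectral choice of $Y^0$, the default rule for raising the weight, and order $\kappa^4\mu^2r^2n\log n$ random entries. The algorithm is not modified: it does not trim, regularize or resample, and it is not told the sampling probability $p$. Boundedness then becomes a conclusion, and the whole sequence converges to $M$. We also determine the relative decrease of the squared residual at *every* step to within one percent. This shows that the weight climbs to order $1/p$ and stays there, so that the asymptotic gain over GS is of order $1/p$. The sample size has the order listed for singular value projection in [3, Table 1]. It does not reach the sizes that [3, 8] obtain for their own algorithms.

We also correct and strengthen Theorem 3.5 of [17] for arbitrary data. It fails for a dense set of finite caps $\tilde\omega>2$ (Proposition 3.1). For $\tilde\omega=\infty$, we prove a dimension-free complexity bound with no hypothesis on the iterates, and we obtain the original conclusion under growth $O(\sqrt k)$ (Theorem 3.3). If the iterates are bounded and their rank does not degenerate, stationarity holds along the whole sequence. If the weights are bounded too, the iterates converge (Theorem 3.4).

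Section 2 recalls the algorithm. Section 3 treats arbitrary data, and section 4, which is independent of section 3, treats random samples.

## 2. The nonlinear SOR scheme

### 2.1. The algorithm

We write $\mathcal R(A)$ for the range of $A$ and $A\bullet B=\operatorname{tr}(A^\top B)$. Put $W=XY$ and $S=\mathcal P_\Omega(M-W)$. The algorithm keeps $Z=W+S$, so the first-order conditions of (1.1) reduce to

$$SY^\top=0,\qquad X^\top S=0. \tag{2.1}$$

A step with weight $\omega\ge1$ is

$$Z_\omega=W+\omega S,\qquad X_+=\operatorname{orth}(Z_\omega Y^\top),\qquad Y_+=X_+^\dagger Z_\omega . \tag{2.2}$$

Any other $X_+$ with the same range gives the same product $W_+$ and the same row space of $Y_+$. The residual ratio of the step is $\gamma=\|S_+\|_F/\|S\|_F$.

**Algorithm 1** (LMaFit [17]). Choose $Y^0$, $\tilde\omega$, $\delta_0>0$ and $\bar\gamma\in(0,1)$. Set $X^0=0$, so that $Z^0=\mathcal P_\Omega(M)$. Set $\omega=1$ and $\delta=\delta_0$, and repeat:

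1. Compute the trial step (2.2) and its ratio $\gamma$.
2. If $\gamma\ge1$, reject it, set $\omega=1$ and return to 1.
3. Accept the step.
4. If $\gamma\ge\bar\gamma$, set $\delta\leftarrow\max(\delta,(\omega-1)/4)$ and then $\omega\leftarrow\min(\omega+\delta,\tilde\omega)$.

The defaults are $\tilde\omega=\infty$, $\delta_0=1$ and $\bar\gamma=0.7$. We also allow $\tilde\omega=1$, which gives GS. The rank heuristics and the extra damping of $\delta$ after a rejection, described in [17, §4.1], are not part of Algorithm 1.

Let $\omega_k$ and $\gamma_k$ belong to the accepted step from $W^k$ to $W^{k+1}$, and let $\delta_k$ be the value of $\delta$ before that step. The step is *slow* if $\gamma_k\ge\bar\gamma$, and *fast* otherwise. Put

$$f_k=\|S^k\|_F^2,\qquad e_k=\|S^k(Y^k)^\top\|_F+\|(X^k)^\top S^k\|_F .$$

As in the proof in [17], $X^k$ has orthonormal columns for $k\geq1$. The conclusion of [17, Theorem 3.5] reads $\liminf e_k=0$.

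### 2.2. One step

Let $P$ and $Q$ be the orthogonal projectors onto $\mathcal R(Y^\top)$ and $\mathcal R(X_+)$. Then $\Pi(A)=A-(I-Q)A(I-P)$ is an orthogonal projector on $\mathbb R^{m\times n}$. Define

$$D=W_+-W,\qquad \rho=\|\Pi(S)\|_F^2\ \ge\ \max(\|SP\|_F^2,\|QS\|_F^2).$$

The squared projected residual $\rho$ is called $\rho_{12}$ in [17], and (2.3) below is essentially Lemma 3.1 there.

**LEMMA 2.1.** *Every step satisfies $\mathcal R(X_+)=\mathcal R(W_+)$, $\mathcal R(Y_+^\top)=\mathcal R(W_+^\top)$, and*

$$D=\omega\Pi(S),\qquad \|S\|_F^2-\|S_+\|_F^2=2\omega\rho-\|\mathcal P_\Omega D\|_F^2\ge\omega(2-\omega)\rho . \tag{2.3}$$

*Every step accepted by Algorithm 1 also satisfies*

$$\|\mathcal P_\Omega D\|_F^2\le2\omega\rho,\qquad \omega\rho\le2\|S\|_F^2,\qquad \|W_+\|_F^2\le\|W\|_F^2+2\omega f_0 . \tag{2.4}$$

*Proof.* We have $W_+=QZ_\omega$ and $(I-Q)Z_\omega P=0$. Hence $W_+P=Z_\omega P$, which with $Y_+=X_+^\dagger W_+$ gives the two ranges. Also $W_+=\Pi(Z_\omega)$ and $W=WP=\Pi(W)$, so $D=\omega\Pi(S)$. Expanding $S_+=S-\mathcal P_\Omega D$ gives (2.3), and with it the first bound in (2.4). The second follows from $\omega\rho=S\bullet(S-S_+)$. Finally, $\mathcal P_\Omega W=S^0-S$, so

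$$\|W_+\|_F^2-\|W\|_F^2=\omega S\bullet(W+W_+)=\omega\big(S\bullet(2S^0-S)-S\bullet S_+\big)\le2\omega f_0.\qquad\square$$

If $S=0$, or if a step with $\omega=1$ is rejected, then $\rho=0$ and (2.1) holds. We stop the algorithm in that case.

## 3. Convergence analysis

In this section $M$ and $\Omega$ are arbitrary, and we consider runs that do not stop. Constants $C,c>0$ may depend on the run, but not on $k$.

### 3.1. A finite cap

Case iii) of the proof of [17, Theorem 3.5] assumes that the weight is reset infinitely often. However, the weight can stay at a finite cap forever.

Let $1=w_0<w_1<\cdots$ be the weights that arise when there is no cap, nothing is rejected and every step is slow. For $\delta_0=1$ they are $1,2,3,4,5,6,7.25,\dots$. Since $w_j\to\infty$, the caps in the next statement are dense in $(2,\infty)$. For $\delta_0=1$ they include $3$ and $20$.

**PROPOSITION 3.1.** *Fix $\delta_0$ and $\bar\gamma$. Let $\tilde\omega>2$ be rational with $\tilde\omega/2\notin\{w_j\}$. There are a rank-one $M$, a set $\Omega$ and a start with $K=1$ for which $\{W^k\}$ is bounded but $\liminf e_k>0$.*

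*Proof.* Choose $n$ so that $d=2n/\tilde\omega$ is an integer and $1-\tilde\omega/n>\bar\gamma$. Let $M$ consist of two $n\times n$ blocks, the upper one filled with $1$ and the lower one with a number $t>0$. In row $i$ of the upper block, observe columns $i,\dots,i+d-1$ modulo $n$. In the lower block, observe the diagonal. Take $Y^0=\mathbf 1^\top$.

Suppose that $P=\mathbf 1\mathbf 1^\top/n$ and that $M-W$ has constant values $z_1$ and $z_2\in(0,t]$ on the two blocks. Initially this holds with $(z_1,z_2)=(1,t)$. Then $Z_\omega P=x_+\mathbf 1^\top$, where $x_+\ne0$ is constant on each block. Every column contains $d$ upper samples and one lower sample, so $x_+^\top S$ is a multiple of $\mathbf 1^\top$. Thus $QS(I-P)=0$, the form is preserved, and

$$z_1^+=(1-2\omega/\tilde\omega)z_1,\qquad z_2^+=(1-\omega/n)z_2,\qquad \|S\|_F^2=n(dz_1^2+z_2^2).$$

For $1\le\omega\le\tilde\omega$, the value $|z_1|$ does not increase and $z_2$ strictly decreases. So nothing is rejected and the iterates are bounded.

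Let $J$ be the first index with $w_J\ge\tilde\omega$. During the first $J$ steps,

$$z_2\ge t\bar\gamma^J,\qquad \gamma^2\ge(1-\tilde\omega/n)^2\,\frac{z_2^2}{d+z_2^2}.$$

For large $t$ all these steps are therefore slow, and $\omega_k=\tilde\omega$ for every $k\ge J$. From then on $z_1$ only changes sign, with modulus $z=\prod_{j<J}|1-2w_j/\tilde\omega|>0$. Hence

$$e_k\ge\|W^k\|_F\|S^kP\|_F\ge dz\,\|W^k\|_F .$$

The lower block of $W^k$ tends to the constant $t$, which proves the claim. $\square$

### 3.2. No cap

Now let $\tilde\omega=\infty$. Call step $k$ *good* if it is fast or $\omega_k=1$. By (2.3) and $\rho_k\le f_k$, a good step satisfies

$$\rho_k\le\frac{f_k-f_{k+1}}{1-\bar\gamma^2}. \tag{3.1}$$

*Window $k$* consists of steps $k,\dots,k+5$. It is *bad* if it contains no good step. A bad window may give almost no decrease, but it must enlarge $\delta$.

**LEMMA 3.2.** *If window $k$ is bad, then $\omega_{k+i}\ge1+i\delta_k$ for $0\le i\le5$, and*

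$$\delta_{k+6}\ge\tfrac54\delta_k,\qquad \rho_{k+5}\le\frac{2f_0}{5\delta_k}.$$

*Proof.* All six steps are slow, and none follows a rejection. Since $\delta$ never decreases, consecutive weights differ by at least $\delta_k$. Now use $\delta_{k+6}\ge(\omega_{k+5}-1)/4$ and (2.4). $\square$

**THEOREM 3.3.** *Let $\tilde\omega=\infty$ and $c_0=6/(1-\bar\gamma^2)+12/\delta_0$, so that $c_0<24$ for the defaults.*

*(a) With no assumption on the iterates,*

$$\sum_{k\ge0}\ \min_{k\le j\le k+5}\rho_j\le c_0f_0,\qquad\text{and hence}\qquad \min_{k<N+5}\rho_k\le\frac{c_0f_0}{N}\quad(N\ge1).$$

*(b) If $\|\mathcal P_{\Omega^c}(W^k)\|_F=O(\sqrt k)$, then $\liminf e_k=0$. This hypothesis holds whenever the weights are bounded.*

*Proof.* (a) A good step lies in at most six windows. By (3.1), the windows that are not bad contribute at most $6f_0/(1-\bar\gamma^2)$. Within a residue class of $k$ modulo 6, $\delta_k$ grows by a factor of at least $5/4$ from one bad window to the next. So the bad windows contribute at most

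$$6\cdot\frac{2f_0}{5\delta_0}\sum_{j\ge0}(4/5)^j=\frac{12f_0}{\delta_0}.$$

(b) The last assertion follows from (2.4). Since $\mathcal P_\Omega W^k$ is bounded, the hypothesis gives $\|W^k\|_F=O(\sqrt k)$. For any accepted step,

$$\|X_+^\top S_+\|_F\le\|QS\|_F+\|\mathcal P_\Omega D\|_F\le3\sqrt{\omega\rho},\qquad \|S_+Y_+^\top\|_F=\|S_+W_+^\top\|_F .$$

Consequently

$$e_{k+1}\le3\sqrt{\omega_k\rho_k}+\sqrt{\rho_{k+1}}\,\|W^{k+1}\|_F . \tag{3.2}$$

For a good step we also have

$$e_{k+1}^2\le C(k+1)(f_k-f_{k+1}). \tag{3.3}$$

If the step is fast, this follows from $e_{k+1}\le\sqrt{f_{k+1}}\,(1+\|W^{k+1}\|_F)$. If $\omega_k=1$, it follows from (3.1) and the identity

$$S_+W_+^\top=SPW^\top+SD^\top-(\mathcal P_\Omega D)W_+^\top,$$

whose right side has norm at most $\sqrt\rho\,(\|W\|_F+\|S\|_F+\|W_+\|_F)$.

If the sum of $1/(k+1)$ over the good steps diverges, then (3.3) gives $\liminf e_k=0$. Otherwise the good steps have density zero. For large $N$, at least half of the first $N$ windows are then bad, and Lemma 3.2 gives $\delta_{N+5}\ge\delta_0(5/4)^{N/12}$. If window $k$ is bad and $j\in\{k+1,k+2\}$, then

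$$\rho_j\le\omega_j\rho_j=\|D^j\|_F^2/\omega_j=O(k/\delta_k).$$

By (3.2), $e_{k+2}=O(k/\sqrt{\delta_k})\to0$ along the bad windows. $\square$

To pass to the whole sequence, we assume

$$\liminf_{k\to\infty}\sigma_K(W^k)>0. \tag{3.4}$$

Deleting the $K$th singular triple of $W^k$ shows that $\sigma_K(W^k)\ge\phi-\sqrt{f_k}$, where $\phi=\inf_{\operatorname{rank}B<K}\|\mathcal P_\Omega(M-B)\|_F$. So (3.4) holds as soon as one residual norm falls below $\phi$. In particular, it always holds for $K=1$.

**THEOREM 3.4.** *Let $\tilde\omega=\infty$ and assume (3.4).*

*(a) $\rho_k\to0$. If $\{\mathcal P_{\Omega^c}(W^k)\}$ is bounded, then also $e_k\to0$.*

*(b) If the weights are bounded, then either $\|W^k\|_F\to\infty$, or $\sum_k\|W^{k+1}-W^k\|_F<\infty$ and $W^k$ converges to a matrix whose rank-$K$ factorizations satisfy (2.1).*

*Proof.* We consider two cases.

i) *The weights are unbounded.* A slow step $j$ raises the weight to at most $1+5\delta_{j+1}$, so $\delta_k\to\infty$. If infinitely many steps are fast, then $f_k\to0$ and (a) is clear. Otherwise each late step has $\omega_k=1$ or $\omega_k\ge\delta_k$. So $\rho_k\to0$ by (3.1) and (2.4). For bounded iterates, $\omega_k\rho_k=\|D^k\|_F^2/\omega_k$ also tends to zero along both kinds of step. Then (3.2) gives $e_k\to0$.

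ii) *The weights are bounded.* Then $\delta_k$ is bounded, so there are finitely many bad windows. Consider late indices, at which $\sigma_K(W^k)\ge\sigma>0$. Let $Q_0$ project onto $\mathcal R(W)$ and put

$$g=\|S-(I-Q_0)S(I-P)\|_F.$$

Thus $2g$ is the gradient norm of $\|\mathcal P_\Omega(M-W)\|_F^2$ on the manifold of rank-$K$ matrices.

Projectors of equal rank satisfy $\|Q-Q_0\|_2=\|(I-Q)Q_0\|_2$. Moreover $(I-Q)W=-\omega(I-Q)SP$ and $W(I-P_+)=-D(I-P_+)$. Hence

$$\|Q-Q_0\|_2\le\omega\|SP\|_F/\sigma,\qquad \|P_+-P\|_2\le\|D\|_F/\sigma .$$

The first bound gives $|g-\sqrt\rho\,|\le C\|SP\|_F\le C\min(g,\sqrt\rho)$. The second gives $g_+\le C\sqrt\rho$. Therefore

$$c\sqrt{\rho_k}\le g_k\le C\sqrt{\rho_k},\qquad \rho_{k+1}\le C\rho_k. \tag{3.5}$$

For every late $j$, the last good step $i\le j$ satisfies $i\ge j-5$, so $\rho_j\le C\rho_i$. By (3.1), $\sum\rho_j<\infty$. Thus $D^j\to0$, and (3.2) proves (a).

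For (b) we apply the argument of [1] to the good steps alone. Suppose that $\{W^k\}$ has a cluster point $W^*$. It has rank $K$. The Łojasiewicz inequality [10] states that a real analytic function $F$ satisfies $\|\nabla F(x)\|\ge c|F(x)-F(x^*)|^\beta$ near any point $x^*$, for some $\beta\in(0,1)$. Applied in a chart, it gives

$$g_k\ge c(f_k-f_\infty)^\beta,\qquad f_\infty=\lim f_k,$$

whenever $W^k$ lies in a certain ball $B$ centered at $W^*$. Put $\varphi_k=(f_k-f_\infty)^{1-\beta}$. For a late good step $i$ with $W^i\in B$, concavity, (3.1) and (3.5) give

$$\varphi_i-\varphi_{i+1}\ge(1-\beta)\frac{f_i-f_{i+1}}{(f_i-f_\infty)^\beta}\ge c\sqrt{\rho_i}.$$

So if $i_0$ is late and good and $W^{i_0},\dots,W^N\in B$, then $\sum_{j=i_0}^N\|D^j\|_F\le C\varphi_{i_0}$.

Since $D^j\to0$ and the good steps have bounded gaps, we can choose such an $i_0$ with $\|W^{i_0}-W^*\|_F+C\varphi_{i_0}$ smaller than the radius of $B$. By induction the iterates stay in $B$, and their path has finite length. The limit satisfies (2.1) because $g_k\to0$. $\square$

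By (2.4), the weights are bounded whenever the sample sees a fixed fraction of each step, that is, $\|\mathcal P_\Omega D^k\|_F\ge c\|D^k\|_F$.

## 4. Exact recovery on random samples

Let $M=U\Sigma V^\top\in\mathbb R^{n\times n}$, $n\ge2$, be a compact singular value decomposition of rank $r$, and let $\kappa=\sigma_1/\sigma_r$. Write $A_i$ for row $i$ of $A$ and $\|A\|_{2,\infty}=\max_i\|A_i\|$. Each entry belongs to $\Omega$ independently with probability $p$. We assume

$$\|U\|_{2,\infty},\ \|V\|_{2,\infty}\le\nu:=\sqrt{\mu r/n},\qquad np\ge C_*\kappa^4\mu^2r^2\log n, \tag{4.1}$$

where $C_*$ is a sufficiently large absolute constant. Rectangular matrices can be padded with zeros, which multiplies $\mu$ by at most the aspect ratio.

In this section $C$ and the constants in $O(\cdot)$ are absolute and independent of $C_*$. We scale $M$ so that $\sigma_r=1$, and put

$$s=\sqrt{\mu r}\ge1,\qquad \varepsilon=\sqrt{\frac{\mu r\log n}{np}} .$$

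Then (4.1) says that $\kappa^2s\varepsilon\le C_*^{-1/2}$. Since $p\le1$, it also implies that $n$ is large, $\kappa\le n$, $p\ge1/n$ and $\varepsilon\ge n^{-1/2}$.

### 4.1. Sampling estimates

Let $h_{ij}=p^{-1}\mathbf 1_{(i,j)\in\Omega}-1$, and let $\mathcal H(A)=h\circ A$ denote the entrywise product. A *line* is a row or a column.

We use the following consequence of the matrix Bernstein inequality [16, Theorem 1.6]. Let $\Xi_l$ be independent centered random matrices with at most $n$ rows and columns and $\|\Xi_l\|_2\le L$. Suppose that $\sum\mathbb E\,\Xi_l\Xi_l^\top$ and $\sum\mathbb E\,\Xi_l^\top\Xi_l$ have spectral norms at most $\Lambda$. Then, except with probability $n^{-30}$,

$$\Big\|\sum_l\Xi_l\Big\|_2\le C\big(\sqrt{\Lambda\log n}+L\log n\big). \tag{4.2}$$

**LEMMA 4.1.** *There is an event $\mathcal E$ of probability at least $1-n^{-20}$ on which every line contains at most $2np$ samples and*

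$$\nu^2\|h\|_2\le Cs\varepsilon,\qquad \|\mathcal H(M)\|_2\le C\kappa\varepsilon,$$

$$\max_i\Big\|\sum_jh_{ij}V_j^\top V_j\Big\|_2\le C\varepsilon,\qquad \max_j\Big\|\sum_ih_{ij}U_i^\top U_i\Big\|_2\le C\varepsilon .$$

*Proof.* Apply (4.2) and a union bound. For $h$ and its line sums, take $(\Lambda,L)=(n/p,1/p)$. For $\mathcal H(M)$, take $(\kappa^2\nu^2/p,\ \kappa\nu^2/p)$. For the last two sums, take $(\nu^2/p,\ \nu^2/p)$. $\square$

We also need a deterministic inequality of a kind used in [2, 5]:

$$\Big|\sum_{i,j}h_{ij}\langle A_i,B_j\rangle\langle A'_i,B'_j\rangle\Big|\le\|h\|_2\Big(\sum_i\|A_i\|^2\|A_i'\|^2\Big)^{1/2}\Big(\sum_j\|B_j\|^2\|B'_j\|^2\Big)^{1/2}. \tag{4.3}$$

It holds because the product of the two inner products is $\langle A_i\otimes A_i',B_j\otimes B_j'\rangle$. By duality it yields

$$\begin{aligned}\|\mathcal H(AB^\top)\|_2&\le\|h\|_2\|A\|_{2,\infty}\|B\|_{2,\infty},\\ \|\mathcal H(AB^\top)B'\|_F&\le\|h\|_2\|A\|_{2,\infty}\|B\|_F\|B'\|_{2,\infty}.\end{aligned} \tag{4.4}$$

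The next lemma determines the residual ratio of any step whose two subspaces are row-wise close to those of $M$.

**LEMMA 4.2.** *There is an absolute $\theta>0$ such that the following holds on $\mathcal E$. If $\mathcal R(Y^\top)=\mathcal R(v)$ with $\|v-V\|_{2,\infty}\le\theta/\sqrt n$, then*

$$0.99\,p\|M-W\|_F^2\le\|S\|_F^2\le1.01\,p\|M-W\|_F^2. \tag{4.5}$$

*If moreover $S\ne0$, $\eta:=p\omega\le1$, and $\mathcal R(X_+)=\mathcal R(u)$ with $\|u-U\|_{2,\infty}\le\theta/\sqrt n$, then*

$$0.99\,\eta(2-\eta)\le1-\gamma^2\le1.01\,\eta(2-\eta). \tag{4.6}$$

*Proof.* We may assume $s\varepsilon\le\theta$. Write $\|A\|_\Omega=p^{-1/2}\|\mathcal P_\Omega A\|_F$. Consider a matrix $\xi=Av^\top+uB^\top$. Moving $u(U^\top u)^{-1}U^\top Av^\top$ into the second term, we can arrange that $U^\top A=0$. Put

$$\xi_0=AV^\top+UB^\top,\qquad N^2=\|\xi_0\|_F^2=\|A\|_F^2+\|B\|_F^2.$$

Expand $\|\xi_0\|_\Omega^2-N^2=\mathcal H(\xi_0)\bullet\xi_0$. The two square terms are $O(\varepsilon N^2)$ by Lemma 4.1, and the cross term is $O(s\varepsilon N^2)$ by (4.3). Since each line has at most $2np$ samples, $\xi-\xi_0=A(v-V)^\top+(u-U)B^\top$ is $O(\theta N)$ in both norms. Hence

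$$\|\xi\|_F=(1+O(\theta))N,\qquad\|\xi\|_\Omega=(1+O(\theta))N. \tag{4.7}$$

Write $W=X'v^\top$. Then $M-W=(U\Sigma-X')v^\top+U\Sigma(V-v)^\top$, so $M-W=Av^\top+UB^\top$ for some $A,B$ with $U^\top A=0$. Now (4.7) with $u=U$ proves (4.5) for small $\theta$.

With the same $A$ and $B$, the matrix $\xi=Av^\top+uB^\top$ lies in the range of $\Pi$, and $\|\xi-(M-W)\|_\Omega=O(\theta N)$. Therefore

$$\sqrt\rho\ge\frac{S\bullet\xi}{\|\xi\|_F}=(1+O(\theta))\,pN=(1+O(\theta))\sqrt p\,\|S\|_F .$$

Conversely, (4.7) applies to $\Pi(S)$, so

$$\rho=S\bullet\mathcal P_\Omega\Pi(S)\le(1+O(\theta))\|S\|_F\sqrt{p\rho}.$$

Thus $\rho=(1+O(\theta))p\|S\|_F^2$. Also $\|\mathcal P_\Omega D\|_F^2=(1+O(\theta))p\omega^2\rho$ by (4.7). Substituting both into (2.3) gives $1-\gamma^2=(1+O(\theta))\eta(2-\eta)$. $\square$

### 4.2. Incoherence under prescribed weights

We verify the hypotheses of Lemma 4.2 by the leave-one-out method of [5, 6, 11]. We collect all errors in one norm, in the spirit of the combined spectral and row norm of [3].

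Put $h^{(0)}=h$. For a line $\ell$, let $h^{(\ell)}$ be $h$ with that line set to zero. A *family* $F=(F^{(\ell)})$ consists of random $n\times r$ or $r\times r$ matrices, indexed by $0$ and the $2n$ lines, such that $F^{(\ell)}$ is a function of $h^{(\ell)}$ for each line $\ell$. Operations on families act on each member separately. Define

$$[F]=\max_\ell|F^{(\ell)}|+\nu^{-1}\max_\ell\|F^{(\ell)}-F^{(0)}\|_F .$$

Here $|A|=\max(\|A\|_2,\nu^{-1}\|A\|_{2,\infty})$ for $n\times r$ matrices, and $|A|=\|A\|_2$ for $r\times r$ matrices.

Deterministic matrices are constant families. Thus $[U]=[V]=[\Sigma^{-1}]=1$ and $[\Sigma]=\kappa$. For an $r\times r$ family $\Gamma$, the product rule for differences and the Neumann series give

$$[F\Gamma]\le[F][\Gamma],\qquad [F^\top F']\le[F][F'],\qquad [(I+\Gamma)^{-1}-I]\le2[\Gamma]\ \text{ if }[\Gamma]\le\tfrac12 .$$

Write $\hat u=u(u^\top u)^{-1}$. These rules imply $[\hat u-U]\le8[u-U]$ when $[u-U]\le1/6$, and likewise for $V$. Inverses are read as pseudo-inverses on outcomes where they do not exist.

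**LEMMA 4.3.** *Let $u,v,w$ be $n\times r$ families, and fix $\tau\in[0,1]$ and $0<\zeta\le1/s$. Put*

$$\Delta^{(\ell)}=M-\tau u^{(\ell)}\Sigma v^{(\ell)\top},\qquad G^{(\ell)}=h^{(\ell)}\circ\Delta^{(\ell)}.$$

*On $\mathcal E$, outside an event of probability $n^{-20}$, the bounds $[u-U],[v-V],[w-V]\le\zeta$ imply*

$$[Gw]\le C_0\kappa(\varepsilon+s\zeta^2),$$

*where $C_0\ge1$ is absolute. The same holds for $G^\top w$, with $[w-U]$ in place of $[w-V]$.*

*Proof.* The second statement follows from the first by transposition. Since

$$\Delta=(1-\tau)M-\tau(u-U)\Sigma v^\top-\tau U\Sigma(v-V)^\top,$$

Lemma 4.1 and (4.4) give

$$\|G^{(\ell)}\|_2\le\|\mathcal H(\Delta^{(\ell)})\|_2\le C\kappa(\varepsilon+s\varepsilon\zeta)\le C\kappa\varepsilon . \tag{4.8}$$

This bounds the spectral norms of the members of $Gw$.

Next fix a line $\ell$ and omit the superscript $(0)$. We have

$$Gw-G^{(\ell)}w^{(\ell)}=G(w-w^{(\ell)})+\mathcal H(\Delta-\Delta^{(\ell)})w^{(\ell)}+\big((h-h^{(\ell)})\circ\Delta^{(\ell)}\big)w^{(\ell)}.$$

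We bound the three terms in the Frobenius norm. The first is at most $C\kappa\varepsilon\nu\zeta$ by (4.8).

For the second, write

$$\Delta^{(\ell)}-\Delta=\tau u^{(\ell)}\Sigma(v-v^{(\ell)})^\top+\tau(u-u^{(\ell)})\Sigma v^\top .$$

By (4.4), the first summand contributes at most $C\kappa s\varepsilon\nu\zeta$. Up to sign, row $i$ of the contribution of the second summand is $\tau(u-u^{(\ell)})_i\Sigma\,\Gamma_i$, where

$$\Gamma_i=\sum_jh_{ij}v_j^\top w_j^{(\ell)}=(E_iv)^\top(E_iw^{(\ell)})-v^\top w^{(\ell)},\qquad E_i=p^{-1/2}\operatorname{diag}_j(\mathbf 1_{(i,j)\in\Omega}).$$

On $\mathcal E$ we have $\|E_iV\|_2\le2$ and $\|E_i(v-V)\|_F\le\sqrt{2n}\,\nu\zeta=\sqrt2\,s\zeta$, and the latter bound also holds for $w^{(\ell)}$. So $\Gamma_i$ differs from $\sum_jh_{ij}V_j^\top V_j$ by $O(s\zeta)$ in spectral norm. This summand therefore contributes at most $C\kappa(\varepsilon+s\zeta)\nu\zeta$.

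For the third term, suppose first that $\ell$ is column $j$. The term is then column $j$ of $\mathcal H(\Delta^{(\ell)})$ times $w_j^{(\ell)}$, and (4.8) bounds it by $C\kappa\varepsilon\nu$. If $\ell$ is row $i$, its only nonzero row is $\sum_jh_{ij}\Delta_{ij}^{(\ell)}w_j^{(\ell)}$. Condition on $h^{(\ell)}$, which is independent of row $i$ of $h$. Whenever $|u^{(\ell)}|,|v^{(\ell)}|,|w^{(\ell)}|\le2$, the rows of $\Delta^{(\ell)}$ have norm at most $5\kappa\nu$ and its entries have modulus at most $5\kappa\nu^2$. Then (4.2), with $\Lambda=C\kappa^2\nu^4/p$ and $L=C\kappa\nu^3/p$, gives the bound $C\kappa\varepsilon\nu$. The failure probability over all rows is at most $n^{-29}$.

Using $s\zeta\le1$, we obtain for every line

$$\|Gw-G^{(\ell)}w^{(\ell)}\|_F\le C\kappa\nu(\varepsilon+s\zeta^2). \tag{4.9}$$

Finally, row $i$ vanishes in the member of $Gw$ indexed by row $i$. So row $i$ of any member has norm at most twice the right side of (4.9). $\square$

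Call $Y^0\in\mathbb R^{r\times n}$ a *spectral start* if it has rank $r$ and its row space is within largest principal angle $n^{-2}$ of the leading $r$-dimensional right singular subspace of $\mathcal P_\Omega(M)$. The tolerance allows it to be computed by subspace iteration.

Even from such a start, $W^1$ is near $pM$ and not near $M$. We therefore compare $W^k$ with a growing multiple of $M$.

**LEMMA 4.4.** *Let $T=n^2$, and fix deterministic weights with $\eta_k=p\omega_k\in[p,1]$ for $k<T$. Apply (2.2) with these weights from $X^0=0$ and a spectral start. On $\mathcal E$, outside an event of probability $n^{-17}$, the hypothesis on $v$ in Lemma 4.2 holds at every iterate $k\le T$, and the hypothesis on $u$ holds at every step $k<T$.*

*Proof.* Put $\zeta=24C_0\kappa\varepsilon$. For large $C_*$, the numbers $\kappa\zeta$ and $s\zeta$ are as small as we wish, and $64s\zeta^2\le\varepsilon$. Lemma 4.3, applied with $8\zeta$ in place of $\zeta$, then gives the bound $\zeta/12$. We apply it $2n+2T$ times, which accounts for the exceptional probability.

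*The start.* Let $A^{(\ell)}=M+h^{(\ell)}\circ M$, so that $A^{(0)}=p^{-1}\mathcal P_\Omega(M)$. Suppose that a family $y$ satisfies $V^\top y=I$ and $[y-V]\le\zeta/2$. Lemma 4.3 with $\tau=0$ shows that $u'=Ay\Sigma^{-1}$ satisfies $[u'-U]\le\zeta/12$. Hence $u=u'(U^\top u')^{-1}$ satisfies $U^\top u=I$ and $[u-U]\le\zeta/2$. The transposed argument leads from $u$ to a new $y$ with the original properties.

Perform $n$ such double steps from $y=V$. Then $y^{(0)}$ spans $\mathcal R((A^{(0)\top}A^{(0)})^nV)$. By Weyl's inequality,

$$\sigma_r(A^{(0)})\ge1-C\kappa\varepsilon,\qquad \sigma_{r+1}(A^{(0)})\le C\kappa\varepsilon.$$

Also $\|A^{(0)}(I-VV^\top)\|_2\le C\kappa\varepsilon$, so the leading right singular subspace is within angle $\pi/4$ of $\mathcal R(V)$. It is therefore within angle $4^{-n}$ of $\mathcal R(y^{(0)})$.

Replace $y^{(0)}$ by the basis of $\mathcal R((Y^0)^\top)$ normalized by $V^\top y^{(0)}=I$. The normalized basis of a subspace with projector $P$ is $PV(V^\top PV)^{-1}$, so this changes $y^{(0)}$ by $O(n^{-2})$ in spectral norm. It changes $[y-V]$ by $O(n^{-3/2})\le\zeta/2$. Thus $[y-V]\le\zeta$.

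*The recursion.* Define

$$\tau_0=0,\qquad\tau_{k+1}=(1-\eta_k)\tau_k+\eta_k\in(0,1],\qquad\alpha_k=\eta_k/\tau_{k+1}\in(0,1].$$

We write $W^k=\tau_kxy^\top$ with $\mathcal R(y)=\mathcal R((Y^k)^\top)$, taking $x=U\Sigma$ at $k=0$. With $G=\mathcal H(M-W)$ we have $\omega S=\eta(M-W+G)$. Use $X_+=Z_\omega\hat y$ in (2.2), so that $Z_\omega=X_+y^\top+\omega S(I-P)$ with $P=\hat yy^\top$. If $X_+$ has full column rank, then $W^{k+1}=\tau_{k+1}x'y'^\top$, where

$$x'=(1-\alpha)x+\alpha(M+G)\hat y,\qquad y'=y+\alpha(I-P)(M+G)^\top\widehat{x'}. \tag{4.10}$$

We then renormalize, without changing the product:

$$\Gamma=V^\top y',\qquad x_+=x'\Gamma^\top,\qquad y_+=y'\Gamma^{-1}. \tag{4.11}$$

Define the other members of the families by (4.10)–(4.11), with $h^{(\ell)}$ in place of $h$.

*The induction.* Put $a=x-U\Sigma$ and $b=y-V$, so that $V^\top b=0$. We claim that $[a],[b]\le\zeta$ for all $k\le T$. This holds at $k=0$. Assume it at $k$. Then $G$ has the form required by Lemma 4.3, with $u=x\Sigma^{-1}$ and $v=y$.

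Since $V^\top\hat y=I-b^\top b(y^\top y)^{-1}$, the error $a'=x'-U\Sigma$ satisfies

$$a'=(1-\alpha)a+\alpha F_a,\qquad F_a=G\hat y-U\Sigma b^\top b(y^\top y)^{-1}.$$

Thus $[F_a]\le\zeta/12+C\kappa\zeta^2$, and so $[a']\le\zeta$. In particular, $x'$ has full rank and $\widehat{x'}=w\Sigma^{-1}$ with $[w-U]\le8\zeta$.

Next, use the identities

$$M^\top\widehat{x'}=V(I-a'^\top\widehat{x'}),\qquad (I-P)V=-(I-P)b,\qquad Pb=\hat yb^\top b.$$

They show that $b'=y'-V$ satisfies

$$b'=(1-\alpha)b+\alpha F_b,\qquad F_b=\hat yb^\top b+(I-P)\big(ba'^\top\widehat{x'}+G^\top\widehat{x'}\big).$$

For any family $F$, we have $[(I-P)F]\le(1+[\hat y][y])[F]\le3[F]$. Hence $[F_b]\le\zeta/4+C\zeta^2$.

Finally, $\Gamma=I+\alpha V^\top F_b$ and $V^\top(I-P)=-b^\top(I-P)$, so $[\Gamma-I]\le C\alpha\zeta^2$. Thus (4.11) moves $x'$ and $y'$ by at most $C\alpha\kappa\zeta^2$ in the norm $[\cdot]$. Altogether,

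$$[a_+],\ [b_+]\le(1-\alpha)\zeta+\alpha(\zeta/4+C\kappa\zeta^2)\le\zeta .$$

This proves the claim. The bases $v=y^{(0)}$ and $u=x'^{(0)}\Sigma^{-1}$ have row errors at most $\nu\zeta=s\zeta/\sqrt n\le\theta/\sqrt n$. $\square$

### 4.3. The adaptive weights

The weights of Algorithm 1 depend on the whole sample, which would destroy the independence used above. The two-sided estimate (4.6) removes this difficulty, because it confines the weights to a short deterministic list.

**THEOREM 4.5.** *Assume (4.1). Run Algorithm 1 with $K=r$, a spectral start, $\delta_0=1$, $\bar\gamma=0.7$ and any fixed cap $\tilde\omega\in[1,\infty]$. Let $k_0=\lceil\log(1/p)/\log1.2\rceil$. With probability at least $1-n^{-10}$, the algorithm can stop only at $W^k=M$, and the following hold throughout the run.*

*(a) No trial step is rejected, and the weights are nondecreasing. Moreover $p\omega_k\le\max(p,0.62)$ for all $k$, and $p\omega_k\ge\min(p\tilde\omega,0.29)$ for $k\ge k_0$.*

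*(b) Every iterate satisfies (4.5), and every step satisfies*

$$0.99\le\frac{1-\gamma_k^2}{p\omega_k(2-p\omega_k)}\le1.01 .$$

*(c) $W^k\to M$ linearly. For the default $\tilde\omega=\infty$,*

$$\|W^k-M\|_F\le1.02\cdot0.72^{\,k-k_0}\|M\|_F\qquad(k\ge k_0).$$

*Proof.* Let $\psi(\omega)=\min\{\omega+\max(1,(\omega-1)/4),\ \tilde\omega\}$. As long as nothing is rejected, a slow step replaces $\omega$ by $\psi(\omega)$ and a fast step leaves it unchanged. Note that

$$\min(1.2\,\omega,\tilde\omega)\le\psi(\omega)\le2\omega. \tag{4.12}$$

A step that satisfies (4.6) is accepted. It is slow if $\eta\le0.29$ and fast if $\eta\ge0.31$, because

$$1.01\cdot0.29\cdot1.71<1-0.7^2<0.99\cdot0.31\cdot1.69 .$$

Call a weight sequence *admissible* if $\omega_0=1$ and $\omega_{k+1}\in\{\omega_k,\psi(\omega_k)\}$, with $\psi(\omega_k)$ required when $p\omega_k\le0.29$ and $\omega_k$ required when $p\omega_k\ge0.31$. By (4.12), admissible sequences obey the bounds in (a). Since $0.31/0.29<1.2$, at most one value below the cap in the orbit $1,\psi(1),\psi^2(1),\dots$ allows a choice. An admissible sequence is determined by the time, if any, at which it leaves that value. So there are at most $T+1$ admissible sequences of length $T=n^2$.

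With probability at least $1-n^{-10}$, the event $\mathcal E$ occurs and the conclusion of Lemma 4.4 holds for all these sequences. We work on this event. Suppose that $k<T$, that nothing has been rejected, and that the weights so far, including the current trial weight, are admissible. The trial step is then a step of one of the prescribed runs. Lemma 4.2 shows that it is accepted and that the next trial weight is again admissible. By induction, (a) and (b) hold up to iterate $T$. Since $\eta_k(2-\eta_k)\ge p\ge1/n$ and $f_0\le\kappa^2r\le n^3$,

$$f_T\le e^{-0.99n}n^3,\qquad\text{and so}\qquad 2\sqrt{f_T/p}\le n^{-7}. \tag{4.13}$$

After time $T$ a deterministic argument suffices. Suppose that an iterate satisfies $\|W-M\|_F\le n^{-5}$ and that $\omega\le1/p\le n$. Then $v=W^\top U\Sigma^{-1}$ satisfies $\|v-V\|_F\le n^{-5}$, and it spans $\mathcal R(Y^\top)$. Also $\|Z_\omega-M\|_F\le n^{-4}$. Hence $u=Z_\omega v\Sigma^{-1}$, which spans $\mathcal R(X_+)$, satisfies $\|u-U\|_F\le3n^{-4}$. So Lemma 4.2 applies at every such iterate.

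By (4.5) and (4.13), $\|W^T-M\|_F\le n^{-7}$. If $k\ge T$ and $\|W^k-M\|_F\le n^{-7}$, then step $k$ is accepted, the next weight is admissible, and

$$\|W^{k+1}-M\|_F\le n^{-7}+\omega_k\|S^k\|_F\le n^{-5}.$$

Thus (4.5) applies at $k+1$, and with $f_{k+1}\le f_T$ it restores the bound $n^{-7}$. This proves (a) and (b) for all $k$. Since nothing is rejected, the algorithm stops only if $S^k=0$, and then $W^k=M$ by (4.5).

Finally, (b) gives $\gamma_k^2\le1-0.99p$ for all $k$, and $\gamma_k<0.72$ when $p\omega_k\ge0.29$. Applying (4.5) at $0$ and at $k$ yields (c). $\square$

Since no rejection occurs, the theorem is unaffected by the damping of $\delta$ in [17, §4.1].

**COROLLARY 4.6.** *In the setting of Theorem 4.5, let $p\le1/2$. With probability at least $1-2n^{-10}$, for every $\epsilon\in(0,1/2]$, the number of iterations needed to reach $\|W^k-M\|_F\le\epsilon\|M\|_F$ is*

$$O\big(\log(1/p)+\log(1/\epsilon)\big)\ \text{ for SOR with }\tilde\omega=\infty,\qquad \Theta\big(p^{-1}\log(1/\epsilon)\big)\ \text{ for GS}.$$

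*Proof.* The first count follows from (c). For $\tilde\omega=1$ and $p\le1/2$, part (b) gives $-\log\gamma_k=\Theta(p)$ uniformly in $k$. By (4.5), the relative error is within a factor $1.02$ of $\prod_{j<k}\gamma_j$. $\square$

This agrees qualitatively with Table 4.2 of [17]. At rank 10, the iteration count there rises only from 23 to 46 while the sampling ratio falls from $0.119$ to $0.001$. Those experiments lie outside the hypotheses of the theorem.

## 5. Conclusion

Under (4.1), with the exact rank and a spectral start, LMaFit recovers the sampled matrix with high probability. Its weight rule finds the scale $1/p$ by itself, which explains its advantage over GS in this regime. For arbitrary data, a finite cap can trap the algorithm in a nonstationary oscillation. Without a cap, the projected residual always obeys a dimension-free complexity bound.

Several questions remain. Theorem 4.5 does not cover noise, a rank overestimate $K>r$, or the diagonal start used in the code of [17], and its sample size is not optimal in $\mu$, $r$ or $\kappa$. When the weights are unbounded, we have neither removed the growth condition in Theorem 3.3(b) nor proved convergence of the iterates themselves.
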